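# The Price of Ellipsoids in Set Membership Estimation for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bounded reward noise, a linear contextual bandit algorithm can be optimistic over the polytope of parameters consistent with the data. By tracking enclosing ellipsoids, Xu and Li proved an $O(d^3\log T)$ regret bound for this algorithm, SME-OFU. They left open the correct dependence on $d$ and the regret of computationally cheaper variants. We show that the exponent 3 is sharp when the polytope is replaced by a recursively updated ellipsoid. The minimum-volume update has regret $\Theta(d^3\log T)$, already with two arms, uniform noise and i.i.d. contexts. Against adaptive contexts, no ellipsoid update does better. For the exact polytope, we improve the leading term to $O(d^{3/2}\log T)$ and give a matching example.

## I. Introduction

In a linear contextual bandit (LCB), an agent repeatedly chooses among arms described by vectors in $\mathbb R^d$ and receives a noisy linear reward. Optimism in the face of uncertainty (OFU) over least-squares confidence sets gives regret $\tilde O(d\sqrt T)$ in $T$ stages [2]. Under bounded noise, each reward also confines the unknown parameter to a slab. Set membership estimation (SME) intersects these slabs. Xu and Li [1] showed that OFU over the intersection has regret $O(d^3\log(dT))$ if the noise has enough mass near the ends of its known support.

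Their proof counts deep cuts of a minimum-volume enclosing ellipsoid (MVEE). They ask whether the factor $d^3$ comes from the membership set or from the analysis. In their Remark 1, they also propose using fast SME variants, such as the ellipsoidal recursion of Fogel and Huang [3].

**Our Contributions.** We determine the exponent for both the exact set and the ellipsoidal recursion. The rates below are for uniform noise and long horizons. Every lower bound uses two arms.

| Set used by OFU | Worst-case regret | Contexts in the lower bound |
|---|---|---|
| Recursive minimum-volume ellipsoid (Theorem 1) | $\Theta(d^3\log T)$ | i.i.d. |
| Any recursive ellipsoid (Theorem 2) | $\Omega(d^3\log T)$ | adaptive |
| Exact membership set (Theorem 3) | $\Theta(d^{3/2}\log T)$ | oblivious |

The proofs use two new potentials. The first corrects the volume of an ellipsoid for the position of the true parameter. It shows that the minimum-volume update gains no lasting advantage from very deep cuts. The second adds mutual information at many noise levels to the variational formula for an enclosing ellipsoid. It detects cuts that barely change the MVEE.

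**Related Work.** The closest work is [1], whose reduction of regret to widths and whose method of counting cuts we reuse. Convergence rates for SME usually require persistent excitation [4], which we do not assume. The minimum-volume update is the refinement of [3] given in [5], and it is the parallel-cut ellipsoid method [6], [7].

In contextual search, where the learner places each cut, bounds for centroid methods improve on those for ellipsoids by a factor of $d$ [8], [9]. Makarychev, Manoj and Ovsiankin [10] prove lower bounds for monotone ellipsoidal approximation of an adversarial point stream, and observe that the minimum-volume update is a poor choice there. In our problem, the noise places the cuts.

The exponent $3/2$ also occurs in the expected facet count of the isotropic Poisson zero cell [11], which corresponds to nonadaptive isotropic slabs. Our second potential borrows the rank-one perturbation argument of optimal design [12] and the idea of summing information over scales [13].

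## II. Problem Formulation

### A. Linear Contextual Bandit Formulation

At stage $t\le T$, the agent sees contexts $X_{t,1},\dots,X_{t,K}\in\mathbb R^d$, chooses an arm $a_t$, and observes
$$r_t=\theta_*^\top x_t+\eta_t,\qquad x_t:=X_{t,a_t}.$$
Here $\|X_{t,a}\|_2\le x_{\max}$ and $\theta_*\in\Theta_0:=[-\theta_{\max},\theta_{\max}]^d$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a\theta_*^\top X_{t,a}-\theta_*^\top x_t\Big).$$
Contexts are *oblivious* if they are drawn before play, independently of the noise. They are *adaptive* if they may depend on the past, including the agent's current uncertainty set.

### B. Assumptions

Let $\mathcal F_{t-1}$ contain everything determined before $\eta_t$ is drawn, including $x_t$. We use the noise assumptions of [1].

**Assumption 1 (Bounded Noise).** The noise $\eta_t$ is independent of $\mathcal F_{t-1}$, has mean zero, and satisfies $|\eta_t|\le\eta_{\max}$ for a known $\eta_{\max}$.

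**Assumption 2 (Tight Bound).** Put $b_t^\pm=\eta_{\max}\pm\eta_t$. There are $c_0,\epsilon_0>0$ such that $\mathbb P(b_t^\pm\le\epsilon)\ge c_0\epsilon$ for both signs, all $t$, and all $\epsilon\in(0,\epsilon_0]$.

The *standard setting* has $\theta_{\max}=x_{\max}=\eta_{\max}=1$ and noise uniform on $[-1,1]$. There the variables $b_t:=\min(b_t^+,b_t^-)$ are i.i.d. uniform on $[0,1]$. Their minimum $m:=\min_{t\le T}b_t$ satisfies
$$\mathbb E\log(1/m)=\sum_{t\le T}1/t\le\log(eT).\tag{1}$$

### C. Preliminaries: Slabs and Ellipsoids

The parameters consistent with the reward at stage $t$ form the slab
$$S_t=\{\theta:|r_t-\theta^\top x_t|\le\eta_{\max}\}=\{\theta:-b_t^-\le x_t^\top(\theta-\theta_*)\le b_t^+\}.$$
We write $B_2^n$ for the Euclidean unit ball and $\|u\|_V^2=u^\top Vu$. A *cut at offset $q$* of an ellipsoid is a subset that becomes $B_2^n\cap\{y_1\le q\}$ under an affine map taking the ellipsoid to $B_2^n$.

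**Proposition 1 ([6], [7]).** Let $n\ge2$. If $q\ge1/n$, the MVEE of $B_2^n\cap\{y_1\le q\}$ is $B_2^n$. If $-1<q<1/n$, it has center $-\tau e_1$, semi-axis $1-\tau$ along $e_1$, and all other semi-axes $\sqrt\beta$, where
$$\tau=\frac{1-nq}{n+1},\qquad\beta=\frac{n^2(1-q^2)}{n^2-1}.$$

## III. Algorithms & Regret Bounds

### A. Algorithms

Each algorithm maintains a set and plays an arm with the largest *optimistic value*, the maximum of $\theta^\top X_{t,a}$ over that set. Ties may be broken arbitrarily.

- **SME-OFU** [1] maintains $\Theta_t=\Theta_{t-1}\cap S_t$.
- An **ellipsoid rule** maintains ellipsoids with $E_0\supseteq\Theta_0$ and $E_t\supseteq E_{t-1}\cap S_t$. It may use the whole history, randomization and unlimited computation.
- The **minimum-volume rule** takes the MVEE in both inclusions.

### B. Regret Bounds

Throughout, $c$, $C$ and $d_0$ denote positive absolute constants.

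**Theorem 1 (Minimum-Volume Rule).** Consider OFU with the minimum-volume rule in the standard setting.

(a) For $d\ge2$, every instance has $\mathbb E\,\mathrm{Reg}(T)\le96d^3\log(2edT)$.

(b) For $d\ge d_0$ and $T\ge(16d)^{11}$, some instance with $K=2$ and i.i.d. contexts has $\mathbb E\,\mathrm{Reg}(T)\ge c\,d^3\log T$.

**Theorem 2 (Every Ellipsoid Rule).** Let $d\ge4$ and $T\ge d^6$. For every ellipsoid rule, even one that knows $\theta_*$, there are adaptive contexts with $K=2$ in the standard setting such that
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{(d-2)^3}{32}\log T.$$

**Theorem 3 (Exact Membership Set).** Consider SME-OFU.

(a) Let $D=2\sqrt d\,\theta_{\max}x_{\max}$, and let $G\le D$ be a deterministic bound on the regret of one stage. Under Assumptions 1 and 2, for any contexts and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le1+\frac{C\sqrt d}{c_0}\Big[d\log(2+DT)+\log\frac2\delta\Big]+\frac{CG\sqrt d}{c_0\epsilon_0}\Big[d\log\Big(2+\frac D{\epsilon_0}\Big)+\log\frac2\delta\Big].$$

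(b) For $d\ge2$ and $T\ge d^3$, some instance in the standard setting with $K=2$ and oblivious contexts has $\mathbb E\,\mathrm{Reg}(T)\ge c\,d^{3/2}\log T$.

**On the Dependence on $d$.** The last term in Theorem 3(a) does not depend on $T$. With the other parameters fixed, it is $O(d^2\log d)$. If the gaps are bounded, as in all our examples, the whole bound is $O(d^{3/2}\log(dT))$. Thus the exponent multiplying $\log T$ in [1] can be halved, and no further.

Theorem 1(a) is the argument of [1] applied to the recursive ellipsoid. By Theorem 1(b), no refinement of that argument can lower the exponent while remaining valid for this recursion.

**On Computation.** In the standard setting, (9) below shows that the expected number of stages with $\Theta_t\ne\Theta_{t-1}$ is $O(d^{3/2}\log(dT))$. Indeed, such a stage requires $b_t<w_t$, where $w_t$ is the width defined in Section VI. Only these slabs need to be stored.

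**On the Scope of the Bounds.** The lower bounds concern these optimistic algorithms rather than all policies. The instances in Theorems 1 and 2 depend on $T$. The absolute constants in Theorems 1(b) and 3 are poor and have not been optimized.

## IV. Proof of Theorem 1

Part (a) is proved in Appendix A. Part (b) takes four steps.

1. Construct the instance and a stopping time.
2. Show that shrinking the ellipsoid requires a large total width.
3. Bound that width by the regret.
4. Combine the estimates.

Write $E_t=\{\theta:\|\theta-\bar\theta_t\|_{B_t^{-1}}\le1\}$, with $E_0=\sqrt d\,B_2^d$. The half-width in the played direction is $\rho_t=\|x_t\|_{B_{t-1}}$. The two faces of $S_t$ cut $E_{t-1}$ at offsets
$$q_t^\pm=\frac{b_t^\pm\pm x_t^\top(\theta_*-\bar\theta_{t-1})}{\rho_t}.$$
Let $q_t=\min(q_t^+,q_t^-)$, with $q_t=\infty$ if $x_t=0$. Almost surely $q_t>-1$. Since $q_t^++q_t^-=2/\rho_t$, at most one face removes anything when $\rho_t\le1$.

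For one of the two signs, $\pm x_t^\top(\theta_*-\bar\theta_{t-1})\le0$. Hence
$$\mathbb P\big(q_t\le\tfrac1{2d}\mid\mathcal F_{t-1}\big)\ge\min\{1,\rho_t/(4d)\}.\tag{2}$$

**Step 1: The instance.** Let $d\ge d_0=2\cdot10^6$. Put $z=T^{-1/11}\le1/(16d)$ and $\lambda=\log(1/z)$. Take
$$\theta_*=e_d,\qquad X_{t,1}=z^2e_d,\qquad X_{t,2}=\zeta_tL_te_{i_t}.$$
The sign $\zeta_t$ is uniform, $i_t$ is uniform on $\{1,\dots,d-1\}$, and $L_t$ has density proportional to $l^{-3}$ on $[z^3,z]$. All these variables are independent. Each play of arm 2 costs $z^2$.

Let $M_t=\#\{s\le t:|q_s|<1/d\}$. Let $N$ be the first stage $t$ at which
$$\text{(i) }M_t\ge d^2\lambda/2,\qquad\text{(ii) }\mathrm{Vol}(E_t)\le z^{d/4}\mathrm{Vol}(E_0),\qquad\text{or (iii) }t=T.$$

In Proposition 1 with $n=d$, a semi-axis grows only if $|q|<1/d$, and then by a factor at most $e^{1/d^2}$. By induction, for $t\le N$ the ellipsoid $E_{t-1}$ is axis-aligned, its semi-axes satisfy
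$$\varrho_{t-1,i}\le\sqrt d\,e^{M_{t-1}/d^2}\le\sqrt{d/z}\le\frac1{4z},\tag{3}$$
and $\rho_t\le1/4$.

Define $W=\mathbb E\sum_{t\le N}\rho_t$. Each $q_t^\pm$ has conditional density at most $\rho_t/2$, so $\mathbb EM_N\le2W/d$. Markov's inequality gives
$$\mathbb P(\text{(i) holds at }N)\le\frac{4W}{d^3\lambda}.\tag{4}$$

**Step 2: A corrected volume potential.** Define
$$\phi_t=1-\|\theta_*-\bar\theta_t\|^2_{B_t^{-1}},\qquad\Lambda_t=\log\mathrm{Vol}(E_t)+d\log\phi_t.$$
A very deep cut removes much volume, but it also moves $\theta_*$ toward the center in relative terms. The second effect offsets the first.

**Lemma 1 (Amortized Progress).** Let $d\ge6$. If $\phi_{t-1}>0$ and $\rho_t\le1$, then $\phi_t>0$ and
$$\Lambda_{t-1}-\Lambda_t\le\frac{14}d\,\mathbf 1\{b_t<6\rho_t/d\}.$$

The proof is in Appendix B. Summed over $t\le N$, the right side has expectation at most $84W/d^2$. Since $\phi_0=1-1/d$ and $\phi_N\le1$, condition (ii) forces
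$$\Lambda_0-\Lambda_N\ge d\lambda/4-2\ge d\lambda/8.$$
By Markov's inequality,
$$\mathbb P(\text{(ii) holds at }N)\le\frac{672W}{d^3\lambda}.\tag{5}$$

**Step 3: From width to regret.** The law of $L_t$ makes the average width of a played second arm comparable to its gap.

**Lemma 2 (Regret on the Instance).** We have
$$W\le4\,\mathbb E\,\mathrm{Reg}(T)+128d^2\log T,\qquad\mathbb P(N=T)\le\frac{\mathbb E\,\mathrm{Reg}(T)}{d^3\lambda}.$$

The proof is in Appendix C.

**Step 4: Assembly.** One of (i)–(iii) holds at $N$. Thus (4), (5) and Lemma 2 give
$$\frac{d^3\log T}{11}=d^3\lambda\le676W+\mathbb E\,\mathrm{Reg}(T)\le2705\,\mathbb E\,\mathrm{Reg}(T)+86528\,d^2\log T.$$
For $d\ge d_0$, the last term is at most half of the left side. ∎

## V. Proof of Theorem 2

The adversary offers only directions in which the center has no error. Then no cut ever removes the center.

**Step 1: The instance.** Put $\theta_*=e_d$, $k=d-2$ and $\Delta=k^3\log T/(16T)$. Since $k^3\le\sqrt T$ and $\log T\le4T^{1/4}$, we have $4\Delta\le T^{-1/4}$.

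Consider the section $H_t=\{u\in\mathbb R^{d-1}:(u,1)\in E_t\}$. It contains $mB_2^{d-1}$, so it is almost surely a nondegenerate ellipsoid. Let $\Xi_t$ be the sum of the logarithms of its $k$ shortest semi-axes. Then $\Xi_0\ge0$. By eigenvalue interlacing,
$$\Xi_t=\min_\Pi\log\frac{\mathrm{Vol}_k(\Pi H_t)}{\mathrm{Vol}_k(B_2^k)},$$
where $\Pi$ ranges over orthogonal projections of rank $k$.

Call stage $t$ *active* if $\Xi_{t-1}\ge k\log(4\Delta)$. At such a stage, the two longest semi-axes of $H_{t-1}$ are at least $4\Delta$. In their span, choose $y_t$ orthogonal to the center of $H_{t-1}$, scaled so that $\max_{u\in H_{t-1}}y_t^\top u=2\Delta$. Then $\|y_t\|_2\le1/2$. Offer
$$X_{t,1}=0,\qquad X_{t,2}=(y_t,-\Delta).$$
Arm 2 has optimistic value at least $\Delta$, so it is played and costs $\Delta$. At inactive stages, offer two zero vectors.

**Step 2: Progress in one stage.** At an active stage, $H_t$ contains a cut of $H_{t-1}$ at offset $q=b_t/(2\Delta)\ge0$. The other face removes nothing, because $\max(b_t^+,b_t^-)\ge1\ge2\Delta$.

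Write $H_{t-1}=o+AB_2^{d-1}$, fix $\Pi$, and let $U=(\ker\Pi A)^\perp$. The map $y\mapsto\Pi(o+Ay)$ sends $B_2^{d-1}\cap U$ bijectively onto $\Pi H_{t-1}$. Restricting a cut to $U$ cannot reduce a nonnegative offset. Hence $\Pi H_t$ contains a cut of $\Pi H_{t-1}$ at offset $q$.

Apply Proposition 1 in dimension $k$. If $q\ge1/k$, the projected volume does not fall. Otherwise the cut contains a half-ellipsoid, so the volume ratio is at least $k/(k+1)\ge e^{-1/k}$. Therefore
$$\Xi_{t-1}-\Xi_t\le\frac1k\mathbf 1\{b_t<2\Delta/k\}.$$
This also holds at inactive stages, where $H_t\supseteq H_{t-1}$.

**Step 3: Assembly.** Summed over $t\le T$, the right side has expectation $2T\Delta/k^2=(k/8)\log T$. With probability at least $1/2$, the sum is at most $(k/4)\log T$. Every stage is then active, and the regret is $T\Delta=k^3\log T/16$. ∎

## VI. Proof of Theorem 3

Part (b) is proved in Appendix F. For part (a), we define a potential, bound its decrease under a cut, and sum over the stages. Put
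$$\Gamma_t=\Theta_t-\theta_*,\qquad w_t=\max_{u\in\Gamma_{t-1}}|x_t^\top u|.$$
By optimism, the regret of stage $t$ is at most $w_t$.

**Step 1: An information potential.** Let $\pi$ be a finitely supported law on $\mathbb R^d$. Take independent $U\sim\pi$ and $Z\sim\mathcal N(0,I_d)$. For $V\succeq0$, define
$$I_\sigma(\pi,V)=I(U;V^{1/2}U+\sigma Z),\qquad J(\pi,V)=\mathbb E\|U\|_V^2+\int_1^\infty I_\sigma(\pi,V)\sqrt\sigma\,d\sigma,$$
where $I(\cdot\,;\cdot)$ is mutual information in nats.

**Lemma 3 (Change of Metric).** For $V,V'\succeq0$,
$$\mathbb E\|U\|_{V'}^2\le J(\pi,V+V')-J(\pi,V)\le2\,\mathbb E\|U\|_{V'}^2.$$

The proof is in Appendix D. For a nonempty compact set $\Gamma$, let $\Phi(\Gamma,V)$ be the supremum of $J(\pi,V)$ over $\pi$ supported in $\Gamma$. By Lemma 3, $\Phi$ is continuous in $V$ and
$$\max_{u\in\Gamma}\|u\|_V^2\le\Phi(\Gamma,V)\le2\max_{u\in\Gamma}\|u\|_V^2.\tag{6}$$

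Set $\kappa=2^{15}$ and $\bar\alpha=\sqrt{3\kappa d}$. For $\mu>0$, define
$$\Psi(\Gamma)=\min_{V\succ0}\big\{\Phi(\Gamma,V)+\mu^2\operatorname{tr}V-\kappa\log\det V\big\}.\tag{7}$$
The minimum exists by coercivity, and $\Psi$ is monotone under inclusion. Without the information and trace terms, (7) would compute the log-volume of the origin-centered MVEE, up to normalization.

Let $R=2\sqrt d\,\theta_{\max}$, so that $\{0\}\subseteq\Gamma_T\subseteq\Gamma_0\subseteq RB_2^d$. The minimizer for $\{0\}$ is $\kappa I_d/\mu^2$. Testing $V=\kappa I_d/(\mu^2+2R^2/d)$ for $\Gamma_0$ gives
$$\Psi(\Gamma_0)-\Psi(\Gamma_T)\le\kappa d\log\Big(1+\frac{2R^2}{d\mu^2}\Big).\tag{8}$$

**Step 2: The effect of a cut.**

**Lemma 4 (Cut Lemma).** Suppose $w:=\max_{u\in\Gamma}|x^\top u|\ge\bar\alpha\mu\|x\|_2>0$. There are a sign $\zeta$ and a number $\alpha\in[1,\bar\alpha]$ such that every nonempty compact set
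$$\Gamma'\subseteq\Gamma\cap\Big\{u:\zeta x^\top u\le\frac{\alpha w}{2\bar\alpha}\Big\}$$
satisfies $\Psi(\Gamma')\le\Psi(\Gamma)-1/(1000\alpha)$.

The proof is in Appendix E. The unknown scale $\alpha$ cancels when the decrease is multiplied by the probability of the cut.

**Step 3: Assembly.** Fix $\omega>0$ and take $\mu=\omega/(\bar\alpha x_{\max})$. Let
$$j_t=\min\{1,\Psi(\Gamma_{t-1})-\Psi(\Gamma_t)\},\qquad p_t=\mathbb E[j_t\mid\mathcal F_{t-1}].$$
If $w_t\ge\omega$, Lemma 4 and Assumption 2 give
$$p_t\ge\frac{c_0}{1000\alpha}\min\Big\{\frac{\alpha w_t}{2\bar\alpha},\epsilon_0\Big\}\ge\frac{c_0\min\{w_t,\epsilon_0\}}{2000\bar\alpha}.$$

Since $e^{-j}\le1-j/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(p_s/2-j_s)$ is a supermartingale. Thus $\sum_tp_t\le2\sum_tj_t+2\log(1/\delta)$ with probability at least $1-\delta$. By (8), on this event
$$\Sigma(\omega):=\sum_{t:\,w_t\ge\omega}\min\{w_t,\epsilon_0\}\le\frac{4000\bar\alpha}{c_0}\Big[\kappa d\log\Big(1+\frac{6\kappa D^2}{\omega^2}\Big)+\log\frac1\delta\Big].\tag{9}$$
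Finally,
$$\mathrm{Reg}(T)\le1+\Sigma(1/T)+(G/\epsilon_0)\,\Sigma(\epsilon_0).$$
Applying (9) twice, each time with failure probability $\delta/2$, proves part (a). ∎

## VII. Conclusion

The dimension exponent of SME-OFU is $3/2$. Replacing its polytope by the recursive minimum-volume ellipsoid raises the exponent to 3, and under adaptive contexts every ellipsoid rule incurs this loss. Two questions remain: 1) what the best ellipsoid rule achieves under oblivious contexts; 2) whether a polytope with $O(d)$ facets can retain the exponent $3/2$.

## Appendix

**List of Content.** Appendix A proves Theorem 1(a). Appendices B–E prove Lemmas 1–4. Appendix F proves Theorem 3(b).

### A. Proof of Theorem 1(a)

By optimism, the regret of stage $t$ is at most
$$\min\{2\rho_t,2\sqrt d\}\le8d\min\{1,\rho_t/(4d)\}.$$
The volume never increases. A cut at offset at most $1/(2d)$ lowers the log-volume by at least $1/(8(d+1))$ [1, Corollary 1]. By (2),
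$$\mathbb E\,\mathrm{Reg}(T)\le64d(d+1)\,\mathbb E\log\frac{\mathrm{Vol}(E_0)}{\mathrm{Vol}(E_T)}.$$
The ellipsoid $E_T$ contains $\Theta_0\cap(\theta_*+mB_2^d)$, and hence a cube of side $m/\sqrt d$. The volume ratio is therefore at most $(2d/m)^d$. Now apply (1). ∎

### B. Proof of Lemma 1

If $q_t\ge1/d$, the ellipsoid does not change. Otherwise choose affine coordinates in which $E_{t-1}=B_2^d$ and the cut is $y_1\le q=q_t$. Let $y^*$ represent $\theta_*$, and put $s=q-y_1^*\ge b_t/\rho_t$.

Take $\tau,\beta$ from Proposition 1 and let $\gamma=(d+1)/(d-1)$. Then
$$\beta=(1-\tau)(1+\gamma\tau),\qquad\nu:=\frac{\beta}{(1-\tau)^2}-1=\frac{(1+\gamma)\tau}{1-\tau}\ge2\tau.$$
We have the identity
$$\beta\Big[1-\frac{(y_1+\tau)^2}{(1-\tau)^2}-\frac{\|y_\perp\|_2^2}{\beta}\Big]=1-\|y\|_2^2+\nu(q-y_1)(1+y_1).$$
Indeed, the quadratic parts agree, the linear parts agree because $\nu(1-q)=2\tau(1+\nu)$, and both sides vanish at $-e_1$.

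Evaluate the identity at $y^*$. Since $1+y_1^*\ge\phi_{t-1}/2$, we get $\beta\phi_t\ge\phi_{t-1}(1+\tau s)>0$. The volume ratio is $(1-\tau)\beta^{(d-1)/2}$, so
$$\begin{aligned}\Lambda_t-\Lambda_{t-1}&\ge-\tfrac{d-1}2\log(1-\tau)-\tfrac{d+1}2\log(1+\gamma\tau)+d\log(1+\tau s)\\&\ge\tfrac{d-1}4\tau^2-\tfrac{2d}{d-1}\tau+d\log(1+\tau s)\\&\ge\tfrac d6\tau^2-3\tau+d\log(1+\tau s).\end{aligned}$$
The first two terms on the last line sum to at least $-14/d$. If $s\ge6/d$, the third term is at least $3\tau$, so the total is nonnegative. ∎

### C. Proof of Lemma 2

Direct integration gives
$$\mathbb E[L_t\mathbf 1\{L_t\ge v\}]\le2v\,\mathbb P(L_t>v)\quad(v\ge z^3),\qquad\mathbb P(L_t\ge2z^3)\le\tfrac14,\qquad\mathbb P(L_t>z/2)\ge3z^4.\tag{10}$$

Work on $\{t\le N\}$. Let $\mathbb E_t$ condition on the history before the contexts of stage $t$ are drawn. Write $\varrho_i=\varrho_{t-1,i}$, and let $p$ be the conditional probability of playing arm 2.

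The optimistic value $\vartheta$ of arm 1 lies in $[z^2,z^2(1+2\varrho_d)]$. For $i<d$, the number $h_i=\max_{\theta\in E_{t-1}}|\theta_i|$ lies in $[\varrho_i,2\varrho_i]$. Given $i_t=i$, arm 2 is played only if $L_th_i\ge\vartheta$. If $L_th_i>\vartheta$, it is played for at least one value of $\zeta_t$.

*Widths of arm 2.* By (3), $\vartheta/h_i\ge2z^3$. So (10) gives $p\le1/4$ and
$$\mathbb E_t[\rho_t\mathbf 1\{a_t=2\}]\le4\vartheta p\le4z^2p+8z^2\varrho_dp.$$
Also, $\mathbb E_t[\rho_t\mathbf 1\{a_t=1\}]=z^2\varrho_d(1-p)\ge3z^2\varrho_dp$. With $W_1=\mathbb E\sum_{t\le N}\rho_t\mathbf 1\{a_t=1\}$, it follows that
$$W\le4\,\mathbb E\,\mathrm{Reg}(T)+4W_1.$$

*Widths of arm 1.* When arm 1 is played and $q_t\le1/(2d)$, the logarithm of the $d$-th semi-axis falls by at least $\tau\ge1/(4d)$. Its total increase through stage $N$ is at most $M_N/d^2\le\lambda/2+1$. This semi-axis starts at $\sqrt d$ and stays at least $m$, because $E_0$ and every slab contain $\theta_*+mB_2^d$. By (1) and (2),
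$$\frac{W_1}{16d^2}\le\tfrac12\log d+\tfrac\lambda2+1+\log(eT)\le2\log T.$$
This proves the first claim.

*Regret before stopping.* For $t\le N$, we have $\prod_i\varrho_i>d^{d/2}z^{d/4}$. By (3), some $i<d$ then satisfies
$$\varrho_i\ge\sqrt d\,z^{(d+2)/(4d-4)}\ge\sqrt d\,z^{1/3}.$$
Moreover, $\vartheta\le3\sqrt d\,z^{3/2}\le(z/2)\varrho_i$, since $z\le6^{-6}$. Thus (10) gives $p\ge z^4/d$, and
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{z^6}d\,\mathbb EN\ge\frac{z^{-5}}d\,\mathbb P(N=T)\ge d^3\lambda\,\mathbb P(N=T).\qquad∎$$

### D. Proof of Lemma 3

Let $Y=V^{1/2}U+\sigma Z$ and $Y'=V'^{1/2}U+\sigma Z'$, where $Z'$ is an independent copy of $Z$. After an orthogonal transformation, $(Y,Y')$ consists of a Gaussian observation of $(V+V')^{1/2}U$ and independent noise. Hence $I_\sigma(\pi,V+V')=I(U;Y,Y')$.

Since $Y$ and $Y'$ are independent given $U$,
$$0\le I(U;Y,Y')-I(U;Y)\le I(U;Y')\le\frac{\mathbb E\|U\|_{V'}^2}{2\sigma^2}.$$
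The last step bounds mutual information by the average relative entropy to $\mathcal N(0,\sigma^2I_d)$. Now integrate, using $\int_1^\infty\tfrac12\sigma^{-3/2}d\sigma=1$. ∎

### E. Proof of Lemma 4

Let $V$ attain the minimum in (7) for $\Gamma$, and write $\Phi=\Phi(\Gamma,V)$.

*The radius of $\Gamma$.* By (6), $\Phi(\Gamma,V/4)\le\Phi/2$. Comparing $V$ with $V/4$ in (7) gives $\Phi\le2\kappa d\log4\le\bar\alpha^2$. Put
$$\ell=\|x\|_{V^{-1}},\qquad\xi(u)=x^\top u/\ell.$$
Then $|\xi(u)|\le\|u\|_V\le\bar\alpha$ on $\Gamma$. In particular, $\ell\ge w/\bar\alpha\ge\mu\|x\|_2$.

*A nearly optimal law that extends along $x$.* Let $\epsilon=1/(2000\bar\alpha^3)$ and $V_\epsilon=V+\epsilon xx^\top/\ell^2$. This multiplies the determinant by $1+\epsilon$ and raises the trace term by at most $\epsilon$. By minimality of $V$,
$$\Phi(\Gamma,V_\epsilon)\ge\Phi+(\kappa/2-1)\epsilon.$$
Choose $\pi$ on $\Gamma$ with $J(\pi,V_\epsilon)\ge\Phi(\Gamma,V_\epsilon)-\epsilon$. Lemma 3 gives
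$$J(\pi,V)+2\epsilon\,\mathbb E_\pi\xi^2\ge\Phi+(\kappa/2-2)\epsilon.$$
Since $J(\pi,V)\le\Phi$ and $|\xi|\le\bar\alpha$, we obtain
$$\mathbb E_\pi\xi^2\ge8191,\qquad J(\pi,V)\ge\Phi-\frac1{1000\bar\alpha}.\tag{11}$$

There are therefore a sign $\zeta$ and a number $\alpha\ge64$ with
$$\pi(\zeta\xi\ge\alpha)\ge\alpha^{-9/4}.$$
Otherwise, $\mathbb E_\pi\xi^2\le64^2+\int_{64}^\infty4s^{-5/4}ds<8191$. Necessarily $\alpha\le\bar\alpha$.

*Distinguishing $\pi$ from laws that survive the cut.* Let $\pi'$ be any finitely supported law on $\Gamma'$. Since $\ell\ge w/\bar\alpha$, it is supported on $\{\zeta\xi\le\alpha/2\}$. Let $P_\sigma,P'_\sigma$ be the laws of $Y=V^{1/2}U+\sigma Z$ under $\pi,\pi'$.

Writing mutual information as output entropy minus noise entropy gives
$$I_\sigma\big(\tfrac{\pi+\pi'}2,V\big)=\tfrac12I_\sigma(\pi,V)+\tfrac12I_\sigma(\pi',V)+\mathrm{JS}_\sigma.$$
Here $\mathrm{JS}_\sigma\ge0$ is the information that $Y$ carries about a fair coin selecting $P_\sigma$ or $P'_\sigma$. Suppose an event has probabilities $p,p'$ under these laws. Data processing and Pinsker's inequality, applied to the coin's posterior on that event, give
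$$\mathrm{JS}_\sigma\ge\frac{(p-p')^2}{4(p+p')}.$$

The statistic $\zeta x^\top V^{-1/2}Y/\ell$ equals $\zeta\xi(U)$ plus $\mathcal N(0,\sigma^2)$ noise. Use the event that it is at least $\alpha$. For $1\le\sigma\le\alpha^{5/6}/8$,
$$p\ge\tfrac12\alpha^{-9/4},\qquad p'\le\tfrac12e^{-\alpha^2/(8\sigma^2)}\le\tfrac12e^{-8\alpha^{1/3}}\le p/3.$$
Thus $\mathrm{JS}_\sigma\ge p/12\ge\alpha^{-9/4}/24$ on this interval. The integral of $\sqrt\sigma$ over the interval is at least $\alpha^{5/4}/40$, because $\alpha\ge64$.

The mixture $(\pi+\pi')/2$ is supported in $\Gamma$, so
$$\Phi\ge\tfrac12J(\pi,V)+\tfrac12J(\pi',V)+\frac1{960\alpha}.$$
By (11), $J(\pi',V)\le\Phi-1/(1000\alpha)$. Take the supremum over $\pi'$ and use the same $V$ in the definition of $\Psi(\Gamma')$. ∎

### F. Proof of Theorem 3(b)

Let $n=d-1$ and $\theta_*=e_d$. Draw $y_1,y_2,\dots$ independently and uniformly from the unit sphere of $\mathbb R^n$. For $t\ge n^{3/2}$, offer
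$$X_{t,1}=v_te_d,\qquad X_{t,2}=(y_t,0),\qquad v_t=e^{-10}n^{3/2}/t.$$
At earlier stages, offer zero vectors. The optimistic value of arm 1 is $v_t$, and playing arm 2 costs $v_t$.

Whichever arms were played, $\Theta_{t-1}$ contains $Q_t\times\{1\}$, where
$$Q_t=\{u\in[-1,1]^n:|y_s^\top u|\le b_s\text{ for all }s<t\}.$$
So arm 2 is played whenever $h(y_t):=\max_{u\in Q_t}y_t^\top u>v_t$.

Let $\gamma_\sigma=\mathcal N(0,\sigma^2I_n)$ with $\sigma=n/t\le1$. Šidák's inequality [14] states that the centered Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. Hence
$$\mathbb E[-\log\gamma_\sigma(Q_t)]\le0.4n+t\sigma\int_0^\infty-\log(1-e^{-s^2/2})\,ds\le4n,$$
since the integral equals $\sqrt{\pi/2}\sum_{j\ge1}j^{-3/2}<3.3$.

With probability at least $1/2$, therefore, $\gamma_\sigma(Q_t)\ge e^{-8n}$. Using $\mathrm{Vol}(B_2^n)\le(2\pi e/n)^{n/2}$, on this event we get
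$$\mathrm{Vol}(Q_t)\ge e^{-8n}(2\pi\sigma^2)^{n/2}\ge(e^{3/2}v_t)^n\,\mathrm{Vol}(B_2^n).$$

The Blaschke–Santaló inequality [15] states that $\mathrm{Vol}(Q)\mathrm{Vol}(Q^\circ)\le\mathrm{Vol}(B_2^n)^2$ for an origin-symmetric convex body $Q$ with polar $Q^\circ$. On the same event, it gives
$$\mathbb E[h(y_t)^{-n}\mid Q_t]=\frac{\mathrm{Vol}(Q_t^\circ)}{\mathrm{Vol}(B_2^n)}\le(e^{3/2}v_t)^{-n}.$$
By Markov's inequality, $h(y_t)>v_t$ with conditional probability at least $1/2$. Consequently,
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac14\sum_{n^{3/2}\le t\le T}v_t\ge\frac{e^{-10}}4\,n^{3/2}\log\frac T{d^{3/2}}.$$
For $T\ge d^3$, this proves the claim. ∎
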